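# Functional Sequential Allocation of Combined Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy maker treats $n$ individuals in turn. Each treatment combines one of $L$ levels of each of $m$ factors, the outcome is a sum of independent factor effects, and only this sum is observed. The target is a functional of the outcome distribution. For the mean, additivity lowers regret from order $\sqrt{L^mn}$ to about $m\sqrt{Ln}$. We study when this gain extends to other targets. It does for every functional that is Lipschitz against analytic test functions, including the Theil, Atkinson and Kolm measures. It is lost for the headcount ratio, the poverty gap, the Schutz coefficient and the median: their minimax regret is $\sqrt{L^mn}$ up to logarithms, so ignoring the structure is near optimal. Gini welfare lies in between, with the rate of the mean after an exponentially large start-up cost. For expected utility the dividing line is exact: regret bounds polynomial in $mL$ and polynomially sublinear in $n$ exist if and only if the utility function is real analytic.

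**JEL Classification:** C18, C44, D63.

**Keywords:** Sequential Treatment Allocation, Factorial Designs, Inequality and Poverty Measures, Minimax Regret, Analyticity.

## 1 Introduction

Treatments often come in bundles. A job seeker receives a course, a counselling scheme and a subsidy, and a patient receives several drugs. With $m$ factors at $L$ levels there are $K=L^m$ bundles, built from only $D=mL$ ingredients.

Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, show that targeting an inequality, welfare or poverty measure is essentially no harder than targeting the mean. Their Functional Sequential Allocation (FSA) policy has regret $O(\sqrt{Kn\log n})$ for every functional that is Lipschitz in the supremum metric. They accommodate bundles by counting each as a treatment of its own, and note that this enlarges $K$. With twenty binary factors, the guarantee is empty until more than a million individuals have been treated.

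For the mean, the remedy is to assume additive effects, which makes regret polynomial in $D$. We ask whether the same holds for distributional targets. We grant the policy maker effects that are both additive and independent, so that $D$ univariate laws determine all $K$ outcome distributions. The functionals that KPV treat alike then fall into three groups.

| Target | Minimax regret, up to logarithms | Results |
|---|---|---|
| Mean, variance, Theil, Atkinson, Kolm | at most $m\sqrt{Ln}+D^c$ | Theorem 3.1 |
| Gini welfare ($K\le n$) | between $\sqrt{Dn}+K$ and $\sqrt{Dn}+K\sqrt D$ | Theorems 3.3, 4.2, Proposition 3.4 |
| Headcount ratio, poverty gap, Schutz, median ($K\le n$) | $\sqrt{Kn}$ | Theorem 4.1 |

The first group is distinguished by analyticity. Corollary 4.4 shows that, for functionals $\int u\,dF$, no weaker condition on $u$ will do. Even infinitely differentiable utilities can rule out every polynomial bound.

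The lower bounds hide one good bundle. Each of its ingredients has a density with a fast ripple, and any other ingredient smooths the ripple away. The ripple therefore appears only when all $m$ ingredients are right.

The main upper bound uses the fact that exponential moments multiply across factors. The obstacle is that the high moments needed for a $\sqrt n$ rate cannot be estimated to good relative accuracy. We show that, for all but boundedly many factors, their ratios can be extrapolated from low moments. The effect distributions need not be identified.

### 1.1 Related literature

Functional targets with unrelated treatments are studied by KPV, Cassel et al. (2018) and Tatlı et al. (2025). Torossian et al. (2019) and Dey et al. (2026) exploit smoothness across treatments, and Kock et al. (2020) exploit smoothness in covariates. For the mean, our problem is a linear bandit (Dani et al., 2008; Lattimore and Szepesvári, 2020).

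Two papers are closest to ours. Chen et al. (2016) obtain polynomial regret for expected utilities of independent components when each selected component is observed separately. Our lower bounds show that this feedback is essential. Han et al. (2021) consider a nonlinear function of a sum under aggregate feedback, against an adversary who may correlate the components. There, only polynomials of low degree escape the unstructured rate. We show that hardness persists under independence, that the dividing line moves from polynomials to analytic functions, and that nonlinear functionals produce a further regime.

Several tools are borrowed. Elimination with optimal designs under misspecification is from Lattimore et al. (2020), and barycentric spanners are from Awerbuch and Kleinberg (2008). Li and Deshpande (2011) approximate utilities by exponential sums to optimize over known distributions. Oscillating perturbations are standard in lower bounds for deconvolution (Fan, 1991), and comb-like imitations of a Gaussian appear in Diakonikolas et al. (2017).

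## 2 Sequential allocation of combined treatments

### 2.1 Notation

Let $m,L,n\ge2$, $\mathcal I=\{1,\dots,L\}^m$, $K=L^m$ and $D=mL$. We write $\mathcal P_J$ for the span of the functions on $\mathcal I$ that depend on at most $J$ coordinates. Its dimension is at most $D^J$. Elements of $\mathcal P_1$ are called *additive*. Positive constants $c,c_0,c_1,\dots$ depend only on the functional unless stated otherwise, and $c$ may change between occurrences.

### 2.2 Setup

The potential outcome of individual $t$ under $a\in\mathcal I$ is
$$Y_{a,t}=\sum_{j=1}^m Z_{j,a_j,t}.$$

**Assumption 2.1.** *The arrays $(Z_{j,l,t})_{j,l}$ are i.i.d. across $t$. Effects of different factors are independent, and $Y_{a,t}\in[0,1]$ for every $a$.*

An independent baseline outcome can be absorbed into the first factor. Any other compact outcome interval reduces to $[0,1]$ by an affine map.

By independence, the smallest essential infima of the factors sum to at least $0$, and the largest essential suprema sum to at most $1$. After moving constants between factors we may thus assume
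$$Z_{j,l,t}\in[0,r_j],\qquad \sum_j r_j\le1,\tag{1}$$
where the $r_j$ are unknown.

A policy chooses $a^{(t)}\in\mathcal I$ from past observations and then observes only $Y_{a^{(t)},t}$. It may randomize and may depend on $n$. With $F^a$ the cdf of $Y_{a,t}$, the minimax regret for a functional $\mathsf T$ is
$$V_n=\inf\sup\ \mathbb E\sum_{t=1}^n\Big[\max_a\mathsf T(F^a)-\mathsf T(F^{a^{(t)}})\Big].$$
The infimum is over policies, and the supremum is over instances satisfying Assumption 2.1.

The Lipschitz condition of KPV controls $\mathsf T(F)-\mathsf T(G)$ by integrals of functions of bounded variation. We use analytic functions instead.

**Assumption 2.2.** *There are $C>0$ and an open set $U\subset\mathbb C$ containing $[0,1]$ such that, for all cdfs $F,G$ on $[0,1]$,*
$$|\mathsf T(F)-\mathsf T(G)|\le C\sup\Big\{\Big|\int f\,d(F-G)\Big|: f\text{ holomorphic on }U,\ |f|\le1\Big\}.$$

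This restricts the functional only, not the distributions. Appendix A gives examples.

## 3 An elimination policy and regret bounds

The exponential moments
$$M_a(s)=\int e^{sy}dF^a(y)=\prod_jM_{j,a_j}(s),\qquad M_{j,l}(s)=\mathbb Ee^{sZ_{j,l,t}},$$
have logarithms that are additive in $a$. The policy, specified fully in Appendix B, has two steps.

1. Assign a reference bundle and each bundle differing from it in one factor about $n^{1/3}$ times. Estimate the ratios $M_{j,l}(s)/M_{j,1}(s)$ for small $s$ and extrapolate them to larger $s$.
2. Proceed in phases of increasing accuracy. In each phase, linearize the exponential moments around preliminary estimates, fit the resulting linear models, and discard bundles that are clearly inferior.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for all $m,L,n$,*
$$V_n\le c\big(m\sqrt{Ln}\,\log n+D^{c}\big).\tag{2}$$

Thus regret per person becomes small after polynomially many assignments, although there are exponentially many bundles. The exponent $c$ depends on $U$, and we make no claim about computation time.

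A polynomial bound also survives arbitrary restrictions on bundles, such as budgets or incompatible drugs.

**Proposition 3.2.** *Suppose the policy and the maximum in the regret are restricted to a known nonempty $A\subseteq\mathcal I$. Under Assumptions 2.1 and 2.2, the minimax regret is at most $cDn^{1-\kappa}$, where $\kappa>0$ depends only on $U$.*

Gini welfare, $\mathsf W(F)=\int_0^1(1-F)^2dy$, requires a different linearization.

**Theorem 3.3.** *Under Assumption 2.1, for $\mathsf T=\mathsf W$,*
$$V_n\le c\big(\sqrt{Dn\log n}+K\sqrt D\log^2n\big).$$

Here $K$ enters additively and does not multiply $\sqrt n$. Theorem 4.2 shows that such a term cannot be avoided. The terms in $\sqrt n$ are sharp up to logarithms by the next result, which covers the mean and the Gini and Kolm welfare measures.

**Proposition 3.4.** *If adding a constant to the outcome adds that constant to $\mathsf T$, then $V_n\ge c\min\{n,m\sqrt{Ln/\log n}\}$.*

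## 4 Lower bounds and the role of analyticity

### 4.1 Targets for which the structure does not help

**Theorem 4.1.** *Let $z\in(0,1)$, and let $\mathsf T$ be one of the following:*

1. *minus the headcount ratio $F(z)$;*
2. *minus the poverty gap $\int(1-y/z)_+dF$;*
3. *minus the absolute Schutz coefficient $\frac12\mathbb E|Y-\mathbb EY|$;*
4. *the mean of the poorer half, $\max_x\{x-2\int(x-y)_+dF\}$;*
5. *the median.*

*Then, for all $m,L,n$,*
$$c\,\frac{\min\{n,\sqrt{Kn}\}}{(\log n)^{9/2}}\le V_n\le c_0\sqrt{Kn\log n}.$$
*In case 5, $V_n$ is restricted to instances in which each $F^a$ and its median $q$ satisfy $F^a(q)=1/2$ and $|F^a(y)-1/2|\ge r_0|y-q|$ on $[0,1]$, for a sufficiently small fixed $r_0>0$.*

The restriction in case 5 is the one under which KPV verify their Lipschitz condition. The upper bound is attained by the FSA policy, which ignores all relations between bundles. For these targets, KPV's way of handling combinations is therefore near minimax optimal.

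### 4.2 Rank-dependent welfare

**Theorem 4.2.** *Let $\mathsf T(F)=\int_0^1\varphi(1-F(y))dy$, where $\varphi$ is convex, Lipschitz and not affine on $[0,1]$. Then*
$$V_n\ge c\min\{n,K\}/(\log n)^{9/2}.$$

This covers Gini welfare, minus the absolute Gini index, and lower-tail means at any level in $(0,1)$. It also covers every equality-minded welfare function of Kitagawa and Tetenov (2021) with bounded weights, other than the mean. Once $m\ge\log_2n$, regret is linear up to logarithms.

### 4.3 Analyticity is necessary

**Theorem 4.3.** *Let $\mathsf T(F)=\int u\,dF$, where $u$ is bounded and measurable. Suppose $u$ does not agree almost everywhere on $(0,1)$ with a real-analytic function. Then, for every $m\ge2$ and $\epsilon>0$, there are infinitely many $L$ such that $V_n\ge n^{1-\epsilon}$ at $n=L^m$.*

**Corollary 4.4.** *Let $u$ be continuous on an open interval $I$, and let $\mathsf T(F)=\int u\,dF$. The following are equivalent.*

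1. *$u$ is real analytic on $I$.*
2. *For every compact outcome interval in $I$, (2) holds for some $c$.*
3. *For every compact outcome interval in $I$, there are $c,\kappa>0$ with $V_n\le cD^cn^{1-\kappa}$ for all $m,L,n$.*

Thus any polynomial guarantee implies the rate of the mean, up to a logarithm and a polynomial start-up cost. For general nonlinear functionals we prove only that Assumption 2.2 is sufficient.

## A Verification of Assumption 2.2

Suppose $\mathsf T(F)=h(\int u_1dF,\dots,\int u_pdF)$, where each $u_i$ is holomorphic near the outcome interval and $h$ is Lipschitz on the range of its argument. Then Assumption 2.2 holds on any neighbourhood where the $u_i$ are bounded.

If the outcome interval lies in $(0,\infty)$, this applies to powers, $\log y$, $y\log y$ and exponentials. The variance and the generalized entropy, Atkinson and Kolm indices are smooth functions of the mean and one such integral, on a compact convex range. Hence they satisfy Assumption 2.2, as do the welfare measures derived from them in Appendix A.2 of KPV.

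## B Proofs of results in Section 3

Put $\ell=\log(Kn)$. We use the DKW inequality $\mathbb P(\|\hat F_N-F\|_\infty>\eta)\le2e^{-2N\eta^2}$ (Massart, 1990). Every estimation step uses fresh observations.

### B.1 Two standard tools

**Lemma B.1.** *Let $\mathcal V$ be a known space of functions on $A\subseteq\mathcal I$ of dimension at most $d$. Let $f$ be uniformly within $\varepsilon/\sqrt d$ of an element of $\mathcal V$. Suppose a query at $a$ returns an independent variable with mean $f(a)$ and range of length at most $2$. Then $2d\varepsilon^{-2}\log(2K/\delta)+d^2$ queries give, with probability at least $1-\delta$, an estimate uniformly within $3\varepsilon$ of $f$. The query points do not depend on $f$.*

*Proof.* Let $x_a$ collect the values at $a$ of a basis of $\mathcal V$. By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), there is a distribution $p$ on at most $d^2$ points such that $x_a'\Sigma^{-1}x_a\le d$ on $A$, where $\Sigma=\sum_bp_bx_bx_b'$.

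Query $b$ exactly $\lceil Np_b\rceil$ times, with $N=2d\varepsilon^{-2}\log(2K/\delta)$, and let $\bar y_b$ be the average. Put $\hat f(a)=\sum_bw_{ab}\bar y_b$, where $w_{ab}=p_bx_a'\Sigma^{-1}x_b$. These weights reproduce $\mathcal V$ and satisfy $\sum_bw_{ab}^2/p_b\le d$, whence $\sum_b|w_{ab}|\le\sqrt d$. The bias is therefore at most $2\varepsilon$. By Hoeffding's inequality, the random error at $a$ exceeds $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/(2d)}=\delta/K$. ∎

**Lemma B.2.** *Let $\mathsf T$ be bounded and $\alpha,\beta\ge1$. Suppose that, for each $A\subseteq\mathcal I$ and $\varepsilon\in[n^{-1/2},1]$, at most $\alpha/\varepsilon^2+\beta/\varepsilon$ assignments from $A$ suffice to estimate all $\mathsf T(F^a)$, $a\in A$, within $c_0\varepsilon$ with probability at least $1-1/n$. Then some policy has expected regret at most $c(\sqrt{\alpha n}+\beta\log n)$.*

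*Proof.* Start with $A=\mathcal I$. For $\varepsilon=1,1/2,1/4,\dots\ge n^{-1/2}$, compute the estimates and keep the bundles within $2c_0\varepsilon$ of the largest. Afterwards assign any survivor.

Failures cost at most $c\log n$ in expectation. Without failures, a best bundle always survives, the bundles used in phase $\varepsilon$ have gap at most $c\varepsilon$, and the final one has gap at most $cn^{-1/2}$. The regret is then at most $c\sqrt n+c\sum_\varepsilon(\min\{n\varepsilon,\alpha/\varepsilon\}+\beta)$. ∎

### B.2 Reduction to exponential moments

Let $\chi_i(y)$ be the $i$th Chebyshev polynomial evaluated at $(2e^y-e-1)/(e-1)$, so that $|\chi_i|\le1$ on $[0,1]$. Put $\mu_i(F)=\int\chi_idF$.

There is $\rho>1$, depending only on $U$, such that every test function in Assumption 2.2, composed with $\log$, is holomorphic and bounded by one on the Bernstein ellipse of $[1,e]$ with parameter $\rho$. Its $i$th Chebyshev coefficient is then at most $2\rho^{-i}$ in modulus (Trefethen, 2013, Theorem 8.1). Hence
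$$|\mathsf T(F)-\mathsf T(G)|\le2C\sum_{i\ge1}\rho^{-i}|\mu_i(F)-\mu_i(G)|.$$
Given estimates $\hat\mu_1,\dots,\hat\mu_k$, define
$$\hat{\mathsf T}=\inf_G\Big\{\mathsf T(G)+2C\sum_{i\le k}\rho^{-i}|\mu_i(G)-\hat\mu_i|\Big\}.$$
This is continuous in the estimates. By the triangle inequality, every $F$ satisfies
$$|\hat{\mathsf T}-\mathsf T(F)|\le c\sum_{i\le k}\rho^{-i}|\hat\mu_i-\mu_i(F)|+c\rho^{-k}.\tag{3}$$

The recursion $\chi_{i+1}=2\chi_1\chi_i-\chi_{i-1}$ gives
$$\mu_i(F^a)=\sum_{s=0}^ic_{is}M_a(s),\qquad\sum_s|c_{is}|e^s\le12^i.\tag{4}$$
Since $1\le M_a(s)\le e^s$, relative errors of at most $\delta$ in the $M_a(s)$ cause an error of at most $12^i\delta$ in $\mu_i(F^a)$.

**Lemma B.3.** *Each $A\subseteq\mathcal I$ has a subset $B$ with $|B|\le D$ and the following property. From cdfs on $[0,1]$ uniformly within $\eta$ of $F^b$, $b\in B$, one can construct additive functions $\Lambda_s$ with $|\Lambda_s(a)-\log M_a(s)|\le De^s\eta$ for all $a\in A$ and $s\ge0$.*

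*Proof.* Among the vectors $(1\{a_j=l\})_{j,l}$, $a\in A$, choose a basis of their span with maximal volume. By Cramer's rule, the coordinates $w_b(a)$ in this basis lie in $[-1,1]$. They are additive in $a$, and $f=\sum_bw_bf(b)$ on $A$ for each additive $f$.

Put $\Lambda_s=\sum_bw_b\log\hat M_b(s)$. The claim follows because $|\hat M_b(s)-M_b(s)|\le e^s\eta$ and both moments are at least one. ∎

### B.3 Extrapolation

Put $k=\lceil\log n/\log\rho\rceil$.

**Lemma B.4.** *There are constants $J,c_1$ such that the following holds for $n\ge D^{c_1}$. Using at most $D\lceil n^{1/3}\rceil$ assignments, one can construct positive functions $\Pi_0,\dots,\Pi_k$ on $\mathcal I$ such that, with probability at least $1-1/n$, each $a\mapsto M_a(s)$, $s=0,\dots,k$, is approximated by an element of $\Pi_s\mathcal P_J$ with relative error at most $12^{-k}n^{-2}$.*

*Proof.* Let $q=\lceil\kappa\log n\rceil\le k$. Small constants $\kappa,r>0$ are chosen below. By taking $c_1$ large, we may assume that $n$ is large and $D\le n^{1/16}$.

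**Step 1: Low moments.** Assign $\mathbf 1=(1,\dots,1)$ and each bundle differing from it in one coordinate $\lceil n^{1/3}\rceil$ times. With probability at least $1-1/n$, all their empirical cdfs are accurate to $n^{-1/7}$. We work on this event.

The ratio $R_{jl}(s)=M_{j,l}(s)/M_{j,1}(s)$ is a ratio of exponential moments of two of these bundles. Its empirical version therefore satisfies
$$|\hat R_{jl}(s)-R_{jl}(s)|\le\eta:=2e^{2q}n^{-1/7},\qquad s=0,\dots,q.$$
Fix a countable, weakly dense list of pairs $(Q,Q')$ of laws on $[0,r]$. For each $(j,l)$, take the first pair whose ratio $\tilde R_{jl}=M_Q/M_{Q'}$ is within $2\eta$ of $\hat R_{jl}$ at $s=0,\dots,q$. If there is none, put $\tilde R_{jl}=1$. Define $\Pi_s(a)=\prod_j\tilde R_{j,a_j}(s)$.

**Step 2: High moments of narrow factors.** Call factor $j$ *narrow* if $r_j\le r$ in (1). For such a factor a pair exists, by density. Consider
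$$E(s)=M_{j,l}(s)M_{Q'}(s)-M_Q(s)M_{j,1}(s)=\int e^{sy}d\nu(y),$$
where $\nu$ is a difference of two probability measures on $[0,2r]$. We have $|E(s)|\le3\eta e^{2q}$ for $s=0,\dots,q$. For every integer $s\ge0$,
$$E(s)=\sum_{i=0}^s\binom si\int(e^y-1)^id\nu.$$
For $i\le q$, the integral is the $i$th finite difference of $E$ at zero, so its modulus is at most $3\eta e^{2q}2^q$. For $i>q$, it is at most $2(e^{2r}-1)^q$, provided $e^{2r}\le2$. Using $\sum_{i\le q}\binom ki\le(ek/q)^q$, we obtain for $s\le k$
$$|E(s)|\le6n^{-1/7}(2e^5k/q)^q+2^{k+1}(e^{2r}-1)^q.$$
Choose $\kappa$ so small that $\kappa\log\{2e^5/(\kappa\log\rho)\}<1/100$. Then choose $r$ so small that the second term is $O(1/n)$. For large $n$, this gives $|E(s)|\le n^{-1/8}$. As $M_Q(s)M_{j,1}(s)\ge1$, the relative error $e_{jl}(s)=R_{jl}(s)/\tilde R_{jl}(s)-1$ obeys the same bound.

**Step 3: Expansion.** Write
$$M_a(s)=\Pi_s(a)\,M_{\mathbf 1}(s)\prod_{j\text{ not narrow}}\big(1+e_{j,a_j}(s)\big)\prod_{j\text{ narrow}}\big(1+e_{j,a_j}(s)\big).$$
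By (1), the first product involves at most $1/r$ coordinates. In the second, $\sum_j|e_{j,a_j}(s)|\le n^{-1/16}$. Expand it and keep the terms of degree at most $J_0$. The relative error is at most $4n^{-(J_0+1)/16}$, which is below $12^{-k}n^{-2}$ for a suitable constant $J_0$. Take $J=J_0+\lceil1/r\rceil$. ∎

### B.4 Proof of Theorem 3.1

We may enlarge $c_1$ and assume $n\ge D^{c_1}$, since otherwise regret is at most $cD^{c_1}$. Apply Lemma B.4, which costs $O(\sqrt n)$ including its failure probability, and condition on success.

We verify the hypothesis of Lemma B.2. Fix $A$ and $\varepsilon$, and put $k_0=\lceil J\log D/\log\rho\rceil\le k$.

**Orders $k_0<i\le k$.** By (4), each $a\mapsto\mu_i(F^a)$ is within $n^{-2}$ of the known space $\sum_{s\le k}\Pi_s\mathcal P_J$. Its dimension is at most $d_1=(k+1)D^J$. Apply Lemma B.1 with accuracy $\varepsilon D^J$ to the observations $\chi_i(Y)$. All these moments are then estimated within $3\varepsilon D^J$ from at most $ck\ell/\varepsilon^2+d_1^2$ assignments.

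**Orders $i\le k_0$.** Put $d_0=(k_0+1)D$ and $\delta^2=\varepsilon/(12^{k_0}\sqrt{d_0})$. Since $k_0\le c\log D$, Lemma B.3 and the DKW inequality show that $D^c\ell/\varepsilon$ assignments from $A$ yield additive $\Lambda_s$ for which
$$x_s(a):=\log M_a(s)-\Lambda_s(a)$$
satisfies $|x_s|\le\delta$ on $A$, for all $s\le k_0$.

The function $x_s$ is additive, and $|e^{-x}(1+x)-1|\le x^2$ for $|x|\le1$. Thus $e^{\Lambda_s}(1+x_s)$ approximates $M_\cdot(s)$ with relative error at most $\delta^2$. By (4), each $a\mapsto\mu_i(F^a)$ is within $\varepsilon/\sqrt{d_0}$ of $\sum_{s\le k_0}e^{\Lambda_s}\mathcal P_1$ on $A$. Lemma B.1 estimates all these moments within $3\varepsilon$ from at most $cd_0\ell/\varepsilon^2+d_0^2$ assignments.

**Conclusion.** For suitable constants, the three estimation steps fail with total probability at most $1/n$. Since $\rho^{-k_0}D^J\le1$, (3) bounds the error in $\mathsf T$ by $c\varepsilon$.

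As $\ell\le2m\log n$, Lemma B.2 applies with $\alpha=cm^2L\log^2n$ and $\beta=D^{c_2}\log^2n$, where $c_2$ does not depend on $c_1$. For $c_1\ge4c_2$ we have $\beta\log n=O(\sqrt n)$, and (2) follows. ∎

### B.5 Proof of Proposition 3.2

We may assume $D\le n^{1/10}$. Assign each bundle in the set $B$ of Lemma B.3 $\lceil\sqrt n\rceil$ times. Then $\eta=n^{-1/5}$ is admissible except with probability $2De^{-2n^{1/10}}$.

Take $k=\lfloor(\log n)/40\rfloor$ and substitute $e^{\Lambda_s}$ into (4). The errors in $\mu_1,\dots,\mu_k$ are at most $2D(12e)^k\eta\le2Dn^{-1/10}$. Now commit to a maximizer of $\hat{\mathsf T}$. By (3), regret is at most $c(Dn^{9/10}+n\rho^{-k})$. ∎

### B.6 Proof of Theorem 3.3

We may assume $K\le n$, so that $\ell\le2\log n$. For independent $Y,Y'\sim F^a$ we have $\mathsf W(F^a)=\mathbb EY-\frac12\mathbb E|Y-Y'|$. Let $\phi_a$ be the characteristic function of $F^a$. The Fourier series of $|x|$ on $[-1,1]$ gives
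$$\mathsf W(F^a)=\mathbb EY-\frac14+\frac2{\pi^2}\sum_{i\text{ odd}}\frac{v_i(a)}{i^2},$$
where $v_i(a)=|\phi_a(\pi i)|^2=\mathbb E\cos(\pi i(Y-Y'))$.

Fix $A$ and $\varepsilon$. It suffices to estimate the mean within $3\varepsilon$, and each $v_i$ with $i\le1/\varepsilon$ within $3\varepsilon_i$, where $\varepsilon_i=\varepsilon i^{3/4}$. The mean is additive, so Lemma B.1 applies to it directly.

Put $\delta^2=\varepsilon/(9\sqrt D)$ and assign every $a\in A$ exactly $\lceil c\ell/\delta^2\rceil$ times. By Hoeffding's inequality, with probability at least $1-1/(2n)$ all the required $\phi_a(\pi i)$ are estimated within $\delta$.

Fix $i$ and let $w(a)$ be the modulus of the estimate. If $w(a)\le2\delta$, then $v_i(a)\le\varepsilon$ and we estimate it by zero. On the set $A_i$ of remaining bundles, $x=\sqrt{v_i}/w$ lies in $[1/2,3/2]$, where $|x^2-1-\log x^2|\le5(x-1)^2$. Multiplying by $w^2$ gives
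$$\big|v_i-(w^2-w^2\log w^2)-w^2\log v_i\big|\le5\delta^2\le\varepsilon/\sqrt D.$$
By independence, $\log v_i$ is additive on $A_i$. Hence, after subtracting a known offset, Lemma B.1 applies to $v_i$ with the space $w^2\mathcal P_1$. Each query uses two assignments.

Since $\sum_i\varepsilon_i^{-2}\le c\varepsilon^{-2}$, these regressions need at most $cD\ell/\varepsilon^2+cD^2/\varepsilon$ assignments for total failure probability $1/(2n)$. As $D^2\le5K$, Lemma B.2 applies with $\alpha=cD\log n$ and $\beta=cK\sqrt D\log n$. ∎

### B.7 Proof of Proposition 3.4

Put $\sigma^2=1/(32\log(16n))$ and $\Delta=\min\{\sigma\sqrt{L/n}/4,\,1/(2m)\}$. Draw $a^*$ uniformly from $\mathcal I$. Let $Y_a=\xi+\Delta\sum_j1\{a_j=a_j^*\}$, where $\xi$ is $N(1/4,\sigma^2)$ conditioned on $[0,1/2]$. Dropping the conditioning changes the law of the history by at most $1/8$ in total variation. Here and in Appendix C, policies are extended arbitrarily to outcomes outside $[0,1]$.

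Let $N_j$ count the assignments with $a_j=a_j^*$. In the Gaussian model with factor $j$'s effect removed, $\mathbb EN_j$ averages to $n/L$ over $a^*$. The Kullback–Leibler divergence from that model to the full Gaussian model therefore averages to at most $1/32$. Pinsker's inequality gives $\mathbb EN_j\le n(1/2+1/8+1/8)$ in the actual model. Thus average regret is at least $m\Delta n/4$. ∎

## C Proofs of results in Section 4

### C.1 Hiding one bundle

Here $m=1$ is allowed, and $\mathrm i$ denotes the imaginary unit. Fix $b\in(0,1/4]$, $y_0\in[b,1-b]$, $\omega\ge1$, $\lambda\in[0,1/2]$ and $\vartheta\in\mathbb R$. Put
$$g(y)=\sqrt{\omega/\pi}\,e^{-\omega(y-y_0)^2},\qquad\psi(y)=\cos(\omega(y-y_0)+\vartheta),$$
$$\zeta=27m^2(4m)^me^{-b^2\omega/m}.$$

**Lemma C.1.** *Suppose $\zeta\le1$. There are laws $P,P_1,\dots,P_m$ on $[(y_0-b)/m,(y_0+b)/m]$ with the following property. Consider a convolution of $m$ laws, the $j$th being $P$ or $P_j$. Its density is close to $g(1+\lambda\psi)$ if $P$ is never used, and close to $g$ otherwise. Here "close" means within $\zeta$ in $L^1$ and within $\zeta\sqrt{m\omega}$ uniformly.*

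*Proof.* Translate so that $y_0=0$. Put $\tau=e^{-b^2\omega/m}$ and $\gamma(z)=\sqrt{m\omega/\pi}\,e^{-m\omega z^2}$. The norm $N(f)=\max\{\|f\|_1,\|f\|_\infty/\gamma(0)\}$ satisfies $N(f*h)\le N(f)\|h\|_1$.

With $\beta=2^{-1/m}$, define
$$h_j(z)=\sum_{k\in\mathbb Z}\beta^{|k|}e^{\mathrm ik\omega z}\quad(j<m),\qquad h_m(z)=1+\lambda\beta^{1-m}\cos(\omega z+\vartheta).$$
These functions are nonnegative, the former being Poisson kernels. Each has constant term one. The moduli of its Fourier coefficients sum to at most $4m$, because $1-\beta\ge1/(2m)$. Let $P_j$ have density proportional to $\gamma h_j$ on $[-b/m,b/m]$, and define $P$ likewise from $\gamma$.

First ignore truncation and normalization. For $\gamma_k(z)=\gamma(z)e^{\mathrm ik\omega z}$, Gaussian integration gives
$$|\gamma_k*\gamma_{k'}|=e^{-(k-k')^2\omega/(8m)}\,\gamma*\gamma.$$
Hence $N(\gamma_k*\gamma_{k'})\le\tau$ for $k\ne k'$.

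Expand the $m$-fold convolution into terms $\gamma_{k_1}*\dots*\gamma_{k_m}$. Those whose indices are not all equal contribute at most $(4m)^m\tau$ in norm. The others are multiples of $\gamma_k^{*m}=ge^{\mathrm ik\omega y}$. If $P$ is used, only $k=0$ remains, giving $g$. Otherwise only $k=0,\pm1$ remain, giving $g(1+\lambda\psi)$.

For each factor, truncation removes a part of norm at most $8m\tau$. The untruncated mass is within $4m\tau$ of one. The truncated mass is thus within $12m\tau\le1/2$ of one. Truncation and normalization together change the factor by at most $8m\tau+24m\tau\cdot4m\le104m^2\tau$ in norm. Replacing the factors one at a time changes the convolution by at most $26m^2(4m)^m\tau$. ∎

For $a^*\in\mathcal I$, let *instance $a^*$* give level $a_j^*$ of factor $j$ the law $P_j$, and every other level the law $P$. It satisfies Assumption 2.1.

**Lemma C.2.** *Suppose $\lambda\le\frac14\min\{1,\sqrt{K/n}\}$ and $n\zeta\le1/20$. If in each instance $a^*$ we have $\mathsf T(F^{a^*})-\mathsf T(F^a)\ge\Delta$ for all $a\ne a^*$, then $V_n\ge n\Delta/4$.*

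*Proof.* Fix a policy. If every bundle has density $g$, some $a^*$ is assigned at most $n/K$ times in expectation. Change the density of this bundle to $g^*\propto g(1+\lambda\psi)$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$KL(g,g^*)=\log\Big(1+\lambda\int g\psi\Big)-\int g\log(1+\lambda\psi)\le\lambda^2.$$
By the chain rule and Pinsker's inequality, the law of the history moves by at most $\sqrt{n\lambda^2/(2K)}<0.18$ in total variation.

Since $|\int g\psi|\le e^{-\omega/4}\le\zeta$, Lemma C.1 shows that passing to instance $a^*$ moves it by at most a further $n\zeta$. In that instance, $a^*$ is therefore assigned at most $(0.5+0.18+0.05)n<3n/4$ times in expectation. ∎

### C.2 Proofs of Theorems 4.1 and 4.2

The upper bound in Theorem 4.1 is Theorem 3.1 of KPV. Their Lipschitz condition is immediate in cases 1, 2 and 4. It follows from their Lemmas A.1 and C.9 in cases 3 and 5.

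For the lower bounds we may assume $m\le\lceil\log_2n\rceil$. Further factors can be given zero effect, and dropping them leaves $\min\{K,n\}$ unchanged.

Take $y_0=z$ in cases 1 and 2, and $y_0=1/2$ otherwise. Put
$$b=\min\{y_0,1-y_0,1/4\},\qquad\lambda=\tfrac14\min\{1,\sqrt{K/n}\},\qquad\omega=A_0\log^3n.$$
As $A_0\to\infty$, we have $n\omega^2\sqrt m\,\zeta\to0$ uniformly in $n\ge2$. Fix $A_0$ large. Then Lemma C.2 applies, and errors of order $\zeta$ are negligible against $\lambda^2\omega^{-3/2}$. It remains to show $\Delta\ge c\lambda\omega^{-3/2}$ for Theorem 4.1, and $\Delta\ge c\lambda^2\omega^{-3/2}$ for Theorem 4.2.

Let $G$ be the cdf of $g$. Two integrations by parts give, uniformly in $y$,
$$H(y):=\int_{-\infty}^yg(x)e^{\mathrm i\omega(x-y_0)}dx=\frac{g(y)e^{\mathrm i\omega(y-y_0)}}{\mathrm i\omega}+O(\omega^{-1}).\tag{5}$$
Up to a uniform error $\zeta$, we have $F^{a^*}=G+\lambda\,\mathrm{Re}(e^{\mathrm i\vartheta}H)$, and $F^a=G$ for $a\ne a^*$.

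**Headcount ratio.** Choose $\vartheta$ with $\mathrm{Re}(e^{\mathrm i\vartheta}H(y_0))=-|H(y_0)|$. By (5), $\Delta\ge c\lambda\omega^{-1/2}$.

**Median.** Use the same $\vartheta$. By Lemma C.1, all densities are at most $\sqrt\omega$ everywhere and at least $c\sqrt\omega$ on $|y-y_0|\le\omega^{-1/2}$. By (5), all medians lie within $O(1/\omega)$ of $y_0$. The restriction in case 5 therefore holds with an absolute $r_0$.

The median of $a^*$ is at least $y_0+(\lambda|H(y_0)|-\zeta)/\sqrt\omega$. All others are at most $y_0+c\zeta$. Hence $\Delta\ge c\lambda/\omega$.

**Cases 2–4.** Take $\vartheta=0$. All laws are then symmetric about $y_0$, and each of these functionals is a fixed decreasing affine function of $\int(y_0-y)_+dF$. With $f(x)=xg(y_0+x)$, three integrations by parts give
$$\int(y_0-y)_+g\psi\,dy=\int_0^\infty f(x)\cos(\omega x)dx=-\frac{f'(0)}{\omega^2}+O\Big(\frac{\|f'''\|_1}{\omega^3}\Big).$$
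This equals $-\pi^{-1/2}\omega^{-3/2}+O(\omega^{-2})$. Thus $\Delta\ge c\lambda\omega^{-3/2}$, which completes the proof of Theorem 4.1.

**Rank-dependent welfare.** Extend $\varphi$ to a convex Lipschitz function on $\mathbb R$. Choose $p_0>0$ such that the measure $\varphi''$ charges $[2p_0,1-2p_0]$. The second difference
$$S_h(p)=\varphi(p+h)+\varphi(p-h)-2\varphi(p)=\int(h-|x-p|)_+\,\varphi''(dx)$$
is nonnegative and increases with $h\ge0$.

Put $p=1-G(y)$. Where $p\in[p_0,1-p_0]$, (5) gives $\lambda|H(y)|\ge2h$ with $h=c\lambda\omega^{-1/2}\le p_0$. For uniformly distributed $\vartheta$, we have $|\cos\vartheta|\ge1/2$ with probability $2/3$. Hence the average of
$$\varphi\big(p-\lambda\,\mathrm{Re}(e^{\mathrm i\vartheta}H(y))\big)-\varphi(p)$$
is at least $S_h(p)/3$ on this range, and nonnegative elsewhere.

Since $g\le\sqrt\omega$, the integral of this average over $y\in[0,1]$ is at least
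$$\frac1{3\sqrt\omega}\int_{p_0}^{1-p_0}S_h(p)dp\ge\frac{h^2\varphi''([2p_0,1-2p_0])}{3\sqrt\omega}.$$
Some $\vartheta$ therefore gives $\Delta\ge c\lambda^2\omega^{-3/2}$. ∎

### C.3 Proofs of Theorem 4.3 and Corollary 4.4

We use the Fourier–Bros–Iagolnitzer criterion (Berhanu et al., 2008, Section V.2). For an integrable, compactly supported $v$, put
$$\mathcal Fv(x,\omega)=\int v(y)e^{\mathrm i\omega(x-y)-|\omega|(x-y)^2}dy.$$
Then $v$ agrees almost everywhere with an analytic function near $y_*$ if and only if $|\mathcal Fv(x,\omega)|\le c_1e^{-c_2|\omega|}$, for some $c_1,c_2>0$, all real $\omega$ and all $x$ in a neighbourhood of $y_*$.

*Proof of Theorem 4.3.* Suppose that, for some $m$ and $\epsilon$, we have $V_n<n^{1-\epsilon}$ at $n=L^m$ for all large $L$. Let $v=u1_{[0,1]}$ and $y_*\in(0,1)$. Put $b=\min\{y_*,1-y_*\}/2$.

For large $\omega$ and $|y_0-y_*|\le b$, take
$$L=\lfloor e^{b^2\omega/(2m^2)}\rfloor,\qquad n=K=L^m,\qquad\lambda=1/4.$$
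Then $n\zeta\to0$ as $\omega\to\infty$. With the best choice of $\vartheta$, Lemmas C.1 and C.2 give
$$\tfrac14\sqrt{\omega/\pi}\,|\mathcal Fv(y_0,\omega)|-2\|u\|_\infty\zeta\le4V_n/n\le4L^{-m\epsilon}.$$
Thus $\mathcal Fv(y_0,\omega)$ decays exponentially in $\omega$, uniformly in $y_0$. Negative $\omega$ follow by conjugation, and $|\mathcal Fv|\le\|v\|_1$ covers bounded $\omega$.

By the criterion, $u$ has an analytic version near every $y_*\in(0,1)$. These versions agree on overlaps, which contradicts the hypothesis. ∎

*Proof of Corollary 4.4.* Statement 1 implies 2 by Theorem 3.1 and Appendix A, and 2 plainly implies 3. If 1 fails, choose an outcome interval on whose interior $u$ is not analytic. Given $c$ and $\kappa$, apply Theorem 4.3 with $\epsilon=\kappa/2$ and $m>2c/\kappa$. It yields $V_n>cD^cn^{1-\kappa}$ for some large $L$, so 3 fails. ∎
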